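# ORDER INFLATION IN HANKEL NUCLEAR NORM MINIMIZATION WITH SHORT WINDOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuclear norm identification penalizes a wide Hankel matrix with $j$ rows in order to obtain a low-order model. We show that it can instead raise the order of noise-free data, for every regularization parameter that gives a nonzero solution. Our data are the infinite impulse response of a stable, strictly proper, single-input single-output plant sampled with period $h$. Fix $j$ and let $h$ be small enough. For every plant of relative degree at least two, and almost every plant of each order at least two, all nonzero solutions have full rank $j$. For a first-order plant their rank is at least
$$\nu(j)=\min\Big\{n\ge1:\ (2n+1)\prod_{l=1}^n\frac{j-l}{j+l}\le1\Big\}\sim\sqrt{\tfrac12 j\ln j},$$
and it equals $\nu(j)$ if the defining inequality is strict. For these plants, and $j$ larger than both two and the true order, a window of order $1/h$ is necessary and sufficient for some parameter to return the true order. The lower bounds persist for long records with Gaussian white input and output noise, unless the penalized matrix is negligible. All results concern exact rank.

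**Key words.** nuclear norm, Hankel matrix, system identification, order selection, discrete Chebyshev polynomials

**AMS subject classifications.** 90C25, 93B30, 93E12, 47B35

## 1. Introduction.

The order of a linear system is the rank of a Hankel matrix, and the nuclear norm is the standard convex substitute for rank [4]. Given inputs $u_0,\dots,u_N$ and measured outputs $\tilde y_0,\dots,\tilde y_N$, Liu and Vandenberghe [9] and Fazel, Pong, Sun, and Tseng [5] therefore solve
$$\min_y\ \frac12\|y-\tilde y\|^2+\mu\|H(y)U^\perp\|_*. \tag{1.1}$$
Here $H(y)$ is the Hankel matrix of $y$ with $j$ rows, and the columns of $U^\perp$ are an orthonormal basis of the null space of $H(u)$. We call $j$ the *window*. Increasing $\mu$ is meant to give up some fit in exchange for a lower order.

For the rank to reveal the true order $d$, any window $j>d$ suffices. Accordingly, the experiments in [5] use $j=2d+2$ on simulated data and $j=42$ in the large tests on real data. That paper closes by asking when the heuristic is guaranteed to find the minimum rank. In this paper we show that, for (1.1), no guarantee can hold with a window chosen from the order alone. When the window is short compared with the time constants of the plant, the heuristic typically returns the largest possible rank.

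### 1.1. Earlier work.

*Recovery from incomplete data.* Cai, Qu, Xu, and Ye [2] proved exact recovery of low-rank Hankel matrices from few scaled Gaussian measurements. Sun, Oymak, and Fazel [12] gave error bounds for identification and showed that unscaled measurements can require polynomially many samples. For Hankel completion, Dai and Pelckmans [3] proved success for a stable first-order sequence and observed failures at order two. Usevich and Comon [14] and Gillard and Usevich [7] proved success when the poles are small enough. In our lower bounds no data are missing.

*Rank consistency.* Bach [1] gave a necessary condition and a sufficient condition for trace norm regression to select the true rank, in fixed dimension and with vanishing regularization. Conditions of this kind do not determine the rank when they fail, nor do they cover large $\mu$. We use the same underlying object, the dual certificate, but control it at every rank-deficient solution on the regularization path.

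*Numerical evidence.* Markovsky [10] and Pillonetto et al. [11] report experiments in which the Hankel nuclear norm compares poorly with other methods. We know of no earlier result that determines the rank returned by (1.1) or bounds the necessary window in terms of the dynamics.

### 1.2. Our contributions.

We first study the idealization (2.1) of (1.1), with a noise-free impulse response and an infinite record. The plant is stable, strictly proper, and single-input single-output, and it is sampled with period $h$.

Theorem 3.4 shows that, for fixed $j$ and small $h$, every nonzero solution has rank $j$. It covers all plants of relative degree at least two and almost all plants of each order $d\ge2$. Two identical first-order lags in series are an example.

First-order plants behave differently. Theorem 3.5 gives the lower bound $\nu(j)$ and shows that it is the exact rank, apart from borderline values of $j$. For instance, with $j=42$ and a pole close enough to $1$, every nonzero solution has rank exactly $11$.

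The lower bounds also apply to growing windows. For the plants above and $j>\max\{d,2\}$, no $\mu$ gives rank $d$ when $jh\le c$. Theorem 4.1 shows that this scale is sharp: when $h$ is small and $jh\ge C$, all small $\mu$ give rank $d$. The constants depend only on the plant. Theorem 5.1 transfers the lower bounds to (1.1) with white input and noise, for long records and solutions that are not negligible.

Section 2 sets up the problem. Sections 3 and 4 treat short and long windows, section 5 treats random inputs, and section 6 concludes. One lemma is proved in Appendix A.

### 1.3. Notation.

We write $\ell^2$ for the real square-summable sequences $v=(v_t)_{t\ge0}$ and identify $v$ with $v(z)=\sum_t v_tz^t$. Likewise, $\mathbb R^j$ is identified with the polynomials of degree less than $j$. The unit impulse is $e_0$. The shift $(Sv)_t=v_{t+1}$ is the adjoint of multiplication by $z$.

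The symbol $\|\cdot\|$ denotes the Hilbert space norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_*$ is the nuclear norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ always refer to coefficient sequences. Orthogonal projections are written $P_K$ and $P_K^\perp=I-P_K$. The *polar factor* of a matrix with reduced singular value decomposition $U\Sigma V^T$ is $UV^T$.

## 2. Basic problem formulation.

Let $G\in L^2(0,\infty)$ be the impulse response of a real, stable, strictly proper transfer function of order $d\ge1$, with poles $\vartheta_1,\dots,\vartheta_d$. Sampling with a zero-order hold gives
$$g_t=\int_{th}^{(t+1)h}G(x)\,dx,\qquad q_0(S)g=0,\qquad q_0(z)=\prod_{l=1}^d(z-e^{h\vartheta_l}).$$
For small $h$, $q_0$ is the minimal polynomial of $g$. Rescaling $g$ only rescales $\mu$ and the solution, so we normalize $\|g\|=1$.

For $j\ge2$, let $\mathcal H(y)$ be the $j\times\infty$ matrix with rows $y,Sy,\dots,S^{j-1}y$. Its adjoint satisfies $\mathcal H^*(\pi v^T)=\pi(z)v(z)$ and $\|\mathcal H^*\Lambda\|\le\sqrt j\|\Lambda\|_F$. We study the unique solution $y_\mu$ of
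$$\min_{y\in\ell^2}\ f(y):=\frac12\|y-g\|^2+\mu\|\mathcal H(y)\|_*. \tag{2.1}$$
This is (1.1) with $N=\infty$ and an impulse input at time $j-1$, after the first $j$ outputs, which are not penalized, are discarded. The *rank of $y$* means the rank of $\mathcal H(y)$.

**Regular plants.** For $d\ge2$, let $G_1\ne0$ be the component of $G'$ orthogonal to $G$ in $L^2$. We call the plant *regular* if $d\ge2$ and either $G(0)=0$ or
$$\chi:=\frac{G_1(0)^2\,\|G\|^2}{G(0)^2\,\|G_1\|^2}\ \notin\ \Big\{\frac{3(i-1)}{i+1}:i=2,3,\dots\Big\}\cup\{3\}. \tag{2.2}$$
The condition $G(0)=0$ says that the relative degree is at least two. The number $\chi$ is a rational function of the $2d$ coefficients of the transfer function. It is not constant, since it is unbounded near plants with $G(0)=0\ne G'(0)$. The excluded set is countable, so almost every plant of order $d\ge2$ is regular.

**Discrete Chebyshev polynomials.** Let $p_0,\dots,p_{j-1}\in\mathbb R^j$ be the orthonormal polynomials on $\{0,\dots,j-1\}$, with $p_i(0)>0$. The classical formulas for their norms and endpoint values [13, section 2.8] give
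$$\gamma_i:=j\,p_i(0)^2=(2i+1)\prod_{l=1}^i\frac{j-l}{j+l}.$$
Put $\nu(j)=\min\{n\ge1:\gamma_n\le1\}$. Since $\gamma_0=1$ and $\sum_{i<j}\gamma_i=j$, we have $\nu(j)<j$. Also $\nu(j)\ge2$ for $j\ge3$. For $n\le j/2$,
$$\ln\gamma_n=\ln(2n+1)-n(n+1)/j+O(n^4/j^3),$$
which gives $\nu(j)\sim\sqrt{\frac12j\ln j}$.

We also use the vectors $\beta_i=j^{-i-1/2}\big(\binom ti\big)_{0\le t<j}$. For fixed $n$, the Gram matrix of $\beta_0,\dots,\beta_n$ is positive definite for every $j>n$. It converges to the Gram matrix of the functions $x^i/i!$ on $[0,1]$. Hence these bases are well conditioned, uniformly in $j$.

**Optimality conditions.** Let $X$ have polar factor $R$, column space $U$, and row space $K$. The subgradients of the nuclear norm at $X$ are [16]
$$\Lambda=R+W,\qquad P_UW=0,\quad WP_K=0,\quad\|W\|\le1. \tag{2.3}$$
Thus the directional derivative along $Y$ is
$$\langle R,Y\rangle+\|P_U^\perp YP_K^\perp\|_*. \tag{2.4}$$
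A sequence $y$ solves (2.1) exactly when $\varphi:=(g-y)/\mu$ equals $\mathcal H^*\Lambda$ for a subgradient $\Lambda$ at $\mathcal H(y)$.

**Recurrences.** Call a real monic polynomial $q$ of degree $n$ *stable* if its roots lie in the open unit disk. Put $q^\#(z)=z^nq(1/z)$ and $B_q=q/q^\#$. We use the following standard facts about model spaces [6]. Multiplication by $B_q$ is an isometry of $\ell^2$, and
$$K_q:=\ker q(S)=\{P/q^\#:\deg P<n\},\qquad K_q^\perp=q\ell^2=B_q\ell^2.$$
The vector $k_q=P_{K_q}e_0$ satisfies $v_0=\langle v,k_q\rangle$ for $v\in K_q$. Its norm $\kappa_q$ is given by $\kappa_q^2=1-q(0)^2$.

For $n\le j$, let $U_q\subset\mathbb R^j$ consist of the first $j$ entries of the elements of $K_q$. Then $\dim U_q=n$, and $U_q^\perp$ consists of the multiples of $q$ of degree less than $j$.

**Restricted minimizers.** For upper bounds on the rank, we minimize under a rank constraint and then construct a subgradient. This is the primal-dual witness method of sparse estimation [15].

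A *restricted minimizer* is a minimizer of $f$ over a cone $C_M=\{y:\operatorname{rank}\mathcal H(y)\le M\}$ that contains $g$. Restricted minimizers exist because $C_M$ is weakly closed. The choice $M=j$ gives $y_\mu$.

Let $R_g$ be the polar factor of $\mathcal H(g)$. From $f(y)\le f(g)$ and convexity we get $\frac12\|\varphi\|^2\le\langle\mathcal H^*R_g,\varphi\rangle$. So every restricted minimizer satisfies
$$\|\varphi\|\le2\sqrt{jd}. \tag{2.5}$$

**Lemma 2.1.** *Let $y\in\ell^2$ have rank $n$, where $1\le n<j$. Then its minimal polynomial $q$ is stable of degree $n$, and $\mathcal H(y)$ has row space $K_q$ and column space $U_q$. If $y$ is a restricted minimizer and $q(0)\ne0$, then the polar factor $R$ of $\mathcal H(y)$ satisfies*
$$\varphi-\mathcal H^*R\perp K_{q^2}. \tag{2.6}$$

*Proof.* The first linear dependence among $y,Sy,\dots$ defines $q$. The preceding shifts span all the shifts, so $\deg q=n$. For each root $b$, applying $(q/(z-b))(S)$ to $y$ gives a nonzero multiple of $(b^t)$, so $|b|<1$. The row and column spaces lie in $K_q$ and $U_q$ and have dimension $n$.

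Now let $q(0)\ne0$ and write $y=P/q^\#$. By minimality, $P$ and $q^\#$ are coprime. Varying the $2n$ free coefficients of $P$ and $q$ gives curves of constant rank $n$, with velocities
$$(\dot Pq^\#-P\dot q^\#)/(q^\#)^2\in K_{q^2}.$$
If a velocity vanishes, then $q^\#$ divides $\dot q^\#$. As $\dot q^\#(0)=0$, this forces $\dot q^\#=0$ and $\dot P=0$. The velocities therefore fill $K_{q^2}$. Along these curves the nuclear norm has derivative $\langle R,\mathcal H(\dot y)\rangle$, and stationarity gives (2.6). $\square$

## 3. Short windows.

In this section the plant is fixed, and we consider sequences of instances $(j,h,\mu)$ with
$$\tau:=jh\to0.$$
The parameters $\mu>0$ are arbitrary, and $j$ may be bounded or unbounded. The symbols $O$ and $o$ refer to such a sequence.

### 3.1. Slow polynomials.

For a stable $q$, let $\delta$ be the largest distance from a root of $q$ to $1$. We call $q$ *slow* if its degree is constant along the sequence and $j\delta\to0$. For example, $q_0$ is slow, with $\delta=O(h)$. We write $\kappa_0=\kappa_{q_0}$.

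**Lemma 3.1.** *Let $q$ be slow of degree $n$, let $A=S|_{K_q}$, and let $v\in K_q$.*

(a) *We have $\kappa_q^2=O(\delta)$, $|v_t|\le\kappa_q\|v\|$ for all $t$, and $\|A^s-I\|=O(|s|\delta)$ for integers $|s|\le j$.*

(b) *We have $\|\mathcal H(v)-\sqrt j\,p_0v^T\|_*=o(\sqrt j\|v\|)$.*

(c) *If $n\le j$, the projections onto $U_q$ and onto $\operatorname{span}\{p_0,\dots,p_{n-1}\}$ differ by $o(1)$.*

(d) *Uniformly on the circle $|z-1|=1/j$, and also for $v$ in the complexification of $K_q$,*
$$v(z)=\frac{v_0+o(\kappa_q\|v\|)}{1-z},\qquad q(z)=(z-1)^n(1+o(1)),\qquad B_q(z)=(-1)^n+o(1).$$

*Proof.* Let $b_1,\dots,b_n$ be the roots. Then $\kappa_q^2=1-\prod|b_i|^2\le2n\delta$, and $v_t=\langle A^tv,k_q\rangle$ with $\|A\|\le1$.

In a complex Schur basis, $A$ is upper triangular with diagonal $(b_i)$. The matrix $I-(A+A^*)/2$ is positive semidefinite with diagonal entries at most $\delta$. So the off-diagonal entries of $A$ have modulus at most $2\delta$, and $\|A-I\|=O(\delta)$. This proves (a). The matrix in (b) has rank at most $n$ and rows of norm $O(j\delta\|v\|)$, which proves (b).

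Over $\mathbb C$, the space $U_q$ is spanned by the truncations of $z^i/\prod_{l\le i+1}(1-b_lz)$ for $0\le i<n$. For $t<j$, the coefficient of $z^t$ is a sum of $\binom ti$ monomials in the roots, each equal to $1+O(j\delta)$. After scaling, these vectors are $\beta_i+o(1)$. This proves (c).

Finally, $v(z)=k_q^T(I-zA)^{-1}v$, and $I-zA=(1-z)(I+O(j\delta))$ on the circle. Similarly, $z-b_i=(z-1)(1+o(1))$ and $1-b_iz=(1-z)(1+o(1))$. This proves (d). $\square$

The next lemma says that a rank-deficient solution has no fast modes, however small their amplitudes.

**Lemma 3.2.** *Let $y$ be nonzero restricted minimizers of constant rank $n<j$, with minimal polynomials $q$. Then $q$ is slow and $y/\|y\|=g+o(1)$. Moreover, $\Lambda^Tp_0=g+o(1)$ for every subgradient $\Lambda$ of the nuclear norm at $\mathcal H(y)$.*

The proof is in Appendix A.

### 3.2. A boundary identity.

The antidiagonal sums of an optimal subgradient form the slowly varying sequence $\varphi$. Yet the lengths of the first antidiagonals grow from $1$ to $j$. These two facts determine the low-degree components of the subgradient near its first column.

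**Lemma 3.3.** *Suppose that $y=y_\mu$ is nonzero, with constant rank $n<j$ and minimal polynomial $q$. Let $\Lambda$ be a subgradient at $\mathcal H(y)$ with $\mathcal H^*\Lambda=\varphi$. Put $K=K_{qq_0}$, $k=k_{qq_0}$, and $\kappa=\|k\|$. Then $\kappa=O(\kappa_0)$, and*
$$p_i^T\Lambda k=\sqrt{\gamma_i}\,g_0+o(\kappa_0),\qquad 0\le i\le n, \tag{3.1}$$
$$\kappa_q^2=g_0^2\sum_{i<n}\gamma_i+o(\kappa_0^2),\qquad \gamma_ng_0^2\le(1+o(1))\kappa_0^2. \tag{3.2}$$

*Proof.* By Lemma 3.2, $qq_0$ is slow. Put $\Theta=B_{qq_0}$. For $1\le l\le n$, define
$$L_l(v)=\oint\frac{v(z)(z-1)^{n-l}}{q(z)\Theta(z)}\,dz,$$
on a circle in the open unit disk that encloses the roots of $qq_0$. This functional vanishes on $q\Theta\ell^2$ by Cauchy's theorem. It also vanishes on $K$. Indeed, for $v\in K$ the integrand is rational, has all its poles inside the contour, and is $O(z^{-2})$ at infinity.

Write $\Lambda=R+W$ as in (2.3). Since $K_q\subset K$, we have $\Lambda P_K^\perp=WP_K^\perp$. The columns of this matrix are multiples of $q$, and its rows lie in $\Theta\ell^2$. Hence $\mathcal H^*(\Lambda P_K^\perp)\in q\Theta\ell^2$. Also $\mathcal H^*\Lambda=\varphi\in K$. It follows that
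$$L_l(\Phi)=0,\qquad\text{where }\Phi=\mathcal H^*(\Lambda P_K).$$

The integrand of $L_l(\Phi)$ is rational, with poles only at the roots of $qq_0$. We may therefore move the contour to $|z-1|=1/j$. On this circle, the vector $\zeta=(z^s)_{0\le s<j}$ has norm at most $3\sqrt j$.

Let $\xi=\Lambda k$. Lemma 3.1(d), applied to $P_K\Lambda^T\zeta$, gives
$$\Phi(z)=\frac{\xi(z)+o(\kappa\sqrt j)}{1-z},\qquad|\xi(z)|\le3\kappa\sqrt j.$$
Using the estimates for $q$ and $\Theta$ from the same lemma, we obtain
$$\oint_{|z-1|=1/j}\frac{\xi(z)+o(\kappa\sqrt j)}{(z-1)^{l+1}}\,dz=0.$$
By Cauchy's formula, $\sum_s\xi_s\binom sl=o(\kappa j^{l+1/2})$. In other words, $\langle\xi,\beta_l\rangle=o(\kappa)$ for $1\le l\le n$.

Expand $p_i$ in $\beta_0=p_0,\beta_1,\dots,\beta_i$. The coefficients are bounded, and evaluation at $t=0$ shows that the first is $\sqrt{\gamma_i}$. Lemma 3.2 gives $\langle\xi,p_0\rangle=\langle g,k\rangle+o(\kappa)=g_0+o(\kappa)$. This proves (3.1) with error $o(\kappa)$.

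Next, $\xi=Rk+Wk$, with $Rk\in U_q$ and $Wk\perp U_q$. We have $\|Rk\|=\kappa_q$ and
$$\|Wk\|^2\le\kappa^2-\kappa_q^2=q(0)^2\kappa_0^2\le\kappa_0^2.$$
Together with Lemma 3.1(c), this proves (3.2) with errors $o(\kappa^2)$. Since $|g_0|\le\kappa_0$, we conclude that
$$\kappa^2\le\kappa_q^2+\kappa_0^2=O(\kappa_0^2)+o(\kappa^2).$$
Thus $\kappa=O(\kappa_0)$, and the errors have the stated size. $\square$

### 3.3. Regular plants.

**Theorem 3.4.** *Let the plant be regular. For every integer $m\ge2$ there is $c>0$ such that, whenever $j\ge2$, $jh\le c$, and $\mu>0$,*
$$y_\mu=0\qquad\text{or}\qquad\operatorname{rank}\mathcal H(y_\mu)\ge\min\{j,m\}.$$
*In particular, for fixed $j$ and all sufficiently small $h$, every nonzero $y_\mu$ has rank $j$.*

*Proof.* Otherwise there is a sequence with $\tau\to0$ along which $y=y_\mu\ne0$ has constant rank $n<j$. We use the notation of Lemma 3.3, so $\kappa^2=O(h)$. The normalization of $g$ gives
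$$g_0=\sqrt h\,\big(G(0)/\|G\|+o(1)\big). \tag{3.3}$$

*Case I: $G(0)=0$.* By (3.2) and (3.3), $\kappa_q^2=o(h)$. By Lemma 3.1(a), the squares of the first $\lceil1/h\rceil$ entries of $y/\|y\|$ sum to $o(1)$. The corresponding sum for $g$ tends to $\int_0^1G^2/\|G\|^2>0$. This contradicts Lemma 3.2.

*Case II: $G(0)\ne0$.* We identify $\Lambda^Tp_1$ and compare it with (3.1).

Put $g'=(Sg-g)/h$. Row $s$ of $\mathcal H(g)$ is $g+shg'+O(\tau^2)$. Hence
$$\mathcal H(g)^Tp_0=\sqrt j\,(g+O(\tau)),\qquad \mathcal H(g)^Tp_1=-h\sqrt{j(j^2-1)/12}\;g'+O(\sqrt j\tau^2).$$
Write these two vectors as $\alpha x$ and $\theta x+\omega w$, where $x,w\in K_{q_0}$ are orthonormal and $\alpha,\omega>0$. The inner products of $g$ and $g'$ converge to those of $G/\|G\|$ and $G'/\|G\|$. Consequently,
$$x=g+O(\tau),\qquad\alpha\asymp\sqrt j,\qquad\theta=O(\sqrt j\tau),\qquad\omega\asymp\sqrt j\tau.$$
Moreover, $-w$ is within $o(1)$ of the normalized component of $g'$ orthogonal to $g$. Both vectors lie in $K_{q_0}$, so Lemma 3.1(a) gives
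$$w_0=-\sqrt h\,\big(G_1(0)/\|G_1\|+o(1)\big). \tag{3.4}$$

The matrix $(I-p_0p_0^T-p_1p_1^T)\mathcal H(g)$ has rank at most $d$ and nuclear norm $O(\sqrt j\tau^2)$. Since $\|\Lambda\|\le1$,
$$\langle\Lambda,\mathcal H(g)\rangle\le\sqrt{\alpha^2+\theta^2}+\omega\,p_1^T\Lambda w+O(\sqrt j\tau^2)=\alpha+\omega\,p_1^T\Lambda w+o(\omega). \tag{3.5}$$

For a bound in the other direction, use Lemma 3.2 to write $y=\lambda(g+\eta)$, where $\lambda>0$, $\eta\in K$, $\eta\perp g$, and $\|\eta\|=o(1)$. Then $\langle\varphi,\eta\rangle=-\lambda\|\eta\|^2/\mu\le0$. The matrix $\Gamma=p_0x^T+p_1w^T$ has norm one, so
$$\langle\Lambda,\mathcal H(g)\rangle\ge\langle\varphi,g+\eta\rangle=\|\mathcal H(g+\eta)\|_*\ge\alpha+\omega+\langle\Gamma,\mathcal H(\eta)\rangle. \tag{3.6}$$

To bound the last term, let $A=S|_{K_{q_0}}$. For $v\in K_{q_0}$ and $0\le s<j$, Lemma 3.1(a) and $j\kappa^2=O(\tau)$ give
$$\langle v,S^s\eta\rangle=\langle A^{-s}v,\eta\rangle-\sum_{t<s}(A^{-s}v)_t\,\eta_t=\langle v,\eta\rangle+O(\tau\|v\|\|\eta\|).$$
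The rows of $\Gamma$ sum to $\sqrt j\,x$, and their norms sum to at most $\sqrt{2j}$. Also $\langle x,\eta\rangle=O(\tau\|\eta\|)$. Therefore $\langle\Gamma,\mathcal H(\eta)\rangle=O(\sqrt j\tau\|\eta\|)=o(\omega)$.

Comparing (3.5) with (3.6) gives $p_1^T\Lambda w\to1$. Thus $\Lambda^Tp_1=w+o(1)$, and so $p_1^T\Lambda k=w_0+o(\sqrt h)$. Now (3.1) with $i=1$ yields
$$w_0=\sqrt{\gamma_1}\,g_0+o(\sqrt h).$$
By (3.3) and (3.4), $\gamma_1=3(j-1)/(j+1)$ tends to $\chi$. The set excluded in (2.2) is closed, so this contradicts regularity. $\square$

### 3.4. First-order plants.

When $d=1$, we may take $g(z)=\sqrt{1-a^2}/(1-az)$ with $a=e^{h\vartheta_1}$. In this case $g_0=\kappa_0$.

**Theorem 3.5.** *Let $d=1$.*

(a) *For every integer $m\ge2$ there is $c>0$ such that, whenever $j\ge2$ and $jh\le c$, every nonzero $y_\mu$ has rank at least $\min\{\nu(j),m\}$.*

(b) *Fix $j$ with $\gamma_{\nu(j)}<1$. For all sufficiently small $h$, every nonzero $y_\mu$ has rank exactly $\nu(j)$.*

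*Proof.* (a) Otherwise there is a sequence with $\tau\to0$ and nonzero solutions of constant rank $n<\nu(j)$. We may assume that $j$ is constant or tends to infinity. In the first case $\gamma_n$ is a constant greater than one. In the second case it tends to $2n+1$. Both contradict (3.2), since $g_0=\kappa_0$.

(b) Write $\nu=\nu(j)$. We first claim that, for small $h$ and all $\mu$, every nonzero minimizer over $C_\nu$ has rank $\nu$ and solves (2.1).

Suppose that the claim fails along a sequence $h\to0$, with minimizers $y$ of constant rank $n\le\nu$. By Lemma 3.2, $q\to(z-1)^n$. Define $K$, $k$, and $\kappa$ as in Lemma 3.3, and put $w=B_qg$.

*Step 1: a rank-one residual.* The function $\varphi-\mathcal H^*R$ is a polynomial of degree at most $j+n-1$ divided by $q^\#(z)(1-az)$. By (2.6), this polynomial is divisible by $q^2$. Hence
$$\varphi=\mathcal H^*(R+\pi w^T)\qquad\text{for some }\pi\in U_q^\perp. \tag{3.7}$$
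Multiply (3.7) by $1-z$ and evaluate on $|z-1|=1/j$. Since $j$ is fixed, (2.5) and Lemma 3.1(d) give the following identity in $\mathbb R^j$:
$$Rk+(-1)^n\kappa_0\pi=\varphi_0e_0+o(\kappa+\kappa_0\|\pi\|).$$
Both $Rk$ and $\varphi_0$ are $O(\kappa)$. So $\kappa_0\|\pi\|=O(\kappa)$, and the error is $o(\kappa)$.

Take the inner product with $p_0$. Lemmas 3.1(c) and 3.2 give $\varphi_0=\sqrt j\,\kappa_0+o(\kappa)$. Since $Rk\perp\pi$, we also get $\kappa_q\le\sqrt j\,\kappa_0+o(\kappa)$. Thus $\kappa=O(\kappa_0)$ and $\pi=O(1)$. The inner product with $p_n$ now gives
$$|\langle\pi,p_n\rangle|\to\sqrt{\gamma_n}. \tag{3.8}$$

*Step 2: $n=\nu$.* Suppose that $n<\nu$. Choose a real $a'$ with $q(a')\ne0$, and put $\bar g=\sqrt{1-a'^2}/(1-a'z)$. Take $a'$ so close to $a$ that $a'\to1$ and $\langle g,\bar g\rangle\to1$.

We have $\mathcal H(\bar g)=x\bar g^T$ with $x=(a'^s)_{s<j}$. So $y+t\bar g\in C_\nu$ for all real $t$. By (2.4) and (3.7), optimality in the directions $\pm\bar g$ implies
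$$|\langle\pi,x\rangle|\,|\langle w,\bar g\rangle|\le\|P_{U_q}^\perp x\|\,\|P_{K_q}^\perp\bar g\|.$$
Here $P_{K_q}^\perp\bar g=B_q(a')B_q\bar g$ and $\langle w,\bar g\rangle=B_q(a')\langle g,\bar g\rangle$.

The vector $P_{U_q}^\perp x$ is nonzero, because $\langle x,q\rangle=q(a')$. It spans the orthogonal complement of $U_q$ in $U_{(z-a')q}$. By Lemma 3.1(c), it equals $\pm p_n+o(1)$ after normalization. Hence $|\langle\pi,p_n\rangle|\le1+o(1)$. This contradicts (3.8), since $\gamma_n>1$.

*Step 3: a certificate.* Since $q\to(z-1)^n$, polynomials $M$ of degree less than $j-n$ satisfy $\|qM\|\asymp\|M\|$. The vector $p_n$ is orthogonal to the multiples of $(z-1)^{n+1}$, so
$$\langle qM,p_n\rangle=c_nM(1)+o(\|M\|),\qquad c_n=\langle(z-1)^n,p_n\rangle\ne0.$$
Also $P_{U_q}^\perp p_n=p_n+o(1)$. We can therefore choose a multiple $\pi_0$ of $P_{U_q}^\perp p_n$ such that $\pi_0/q$ and $\pi/q$ agree at $z=1$. By (3.8), $\|\pi_0\|\to\sqrt{\gamma_\nu}$.

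Now $\pi-\pi_0=(z-1)\pi_1$ for a bounded $\pi_1\in U_q^\perp$. Define
$$W=\pi_0w^T+\pi_1\big((z-1)w\big)^T.$$
Its columns lie in $U_q^\perp$, its rows lie in $K_q^\perp$, and $\mathcal H^*(R+W)=\varphi$. Since $\|(z-1)w\|^2=2-2a\to0$,
$$\|W\|\le\sqrt{\gamma_\nu}+o(1)<1.$$
By (2.3), $y$ solves (2.1). This proves the claim.

*Step 4: the whole path.* Fix $h$ for which the claim holds, and put
$$\mu_1=\sup\{\langle g,x\rangle/\|\mathcal H(x)\|_*:\ 0\ne x\in C_\nu\}\in(0,1].$$
For $\mu<\mu_1$, the minimizers over $C_\nu$ are nonzero, so $y_\mu$ has rank $\nu$. Continuity of $y_\mu$ in $\mu$ gives $y_{\mu_1}\in C_\nu$. At $\mu=\mu_1$ we have $f\ge f(0)$ on $C_\nu$, so $y_{\mu_1}=0$. Hence $y_\mu=0$ for all $\mu\ge\mu_1$. $\square$

**Remark 3.1.** For $j=42$ we have $\gamma_n>1$ for $1\le n\le10$, and $\gamma_{11}\approx0.953$. A first-order plant sampled fast enough is therefore given order $11$. With the rule $j=2d+2$ of [5], it is given order at least $2$. The second-order plant $G(x)=xe^{-x}$ is given order $42$ and $6$, respectively.

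## 4. Long windows.

We now show that the scale $j\asymp1/h$ in section 3 cannot be improved.

**Theorem 4.1.** *For every plant as in section 2, there are $C_0,h_0>0$ with the following property. If $h\le h_0$ and $jh\ge C_0$, then $y_\mu$ has rank $d$ for all sufficiently small $\mu>0$.*

*Proof.* Throughout, $h$ is small, $\tau=jh$ is large, and the constants $c,C$ depend only on the plant.

*Step 1: a right inverse.* Let $q$ be stable of degree $d$, with all roots satisfying $|b|\le e^{-ch}$, and let $F\in\ell^2$. We construct $W$ with columns in $U_q^\perp$ and rows in $K_q^\perp$ such that
$$\mathcal H^*W=B_q^2F,\qquad\|W\|\le C\big(\|F\|_\infty+\|F\|/\sqrt j\big). \tag{4.1}$$

Put $m=\lfloor j/(2d)\rfloor$ and $E(z)=\prod_b(1-(bz)^m)$. For large $\tau$ we have $\|1/E\|_1\le2^d$. The function $EB_q$ is a polynomial multiple of $q$ of degree at most $j/2$. Its modulus on the unit circle is at most $2^d$.

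Form a matrix $D$ with $J=\lceil j/2\rceil$ rows whose antidiagonal sums are the coefficients of $F/E$. For $t<J-1$, place the $t$th coefficient at position $(\lfloor t/2\rfloor,\lceil t/2\rceil)$. Spread every later coefficient evenly over its antidiagonal. Then
$$\|D\|\le2\|F/E\|_\infty+\|F/E\|/\sqrt J.$$
Multiplying the columns of $D$ by $EB_q$ and the rows by $B_q$ gives $W$.

*Step 2: the limiting residual.* Fix $j$ and $h$, let $y$ minimize $f$ over $C_d$, and let $\mu\to0$. By (2.5), $y=g+O(\mu)$. So $y=P/q^\#$ has rank $d$, and $R\to R_g$.

The coefficients of $q$ are determined by $q(S)y=0$, and $g,\dots,S^{d-1}g$ are independent. Hence $q$ and $P=q^\#y$ differ by $O(\mu)$ from their values at $g$. By Taylor's formula, $g-y$ is within $O(\mu^2)$ of the tangent space $K_{q^2}$ found in Lemma 2.1.

The adjoint of multiplication by $B_q^2$ is $B_q(S)^2$, which annihilates $K_{q^2}$. By (2.6), $\varphi-\mathcal H^*R=B_q^2F_\mu$, where
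$$F_\mu=B_q(S)^2(\varphi-\mathcal H^*R)\ \longrightarrow\ F:=-B_{q_0}(S)^2\,\mathcal H^*R_g\quad\text{in }\ell^2.$$

*Step 3: its size.* In a Schur basis, $A=S|_{K_{q_0}}$ has diagonal entries of modulus at most $e^{-2ch}$. Its off-diagonal entries are $O(h)$, as in the proof of Lemma 3.1. Therefore
$$\|A^t\|\le\sum_{i<d}\binom ti(Ch)^ie^{-2ch(t-i)}\le Ce^{-cht}.$$
In particular, unit vectors $v\in K_{q_0}$ satisfy $\|v\|_1\le\kappa_0\sum_t\|A^t\|\le Ch^{-1/2}$.

Write $R_g=\sum_{i=1}^du_iv_i^T$ with unit vectors $u_i\in U_{q_0}$ and $v_i\in K_{q_0}$. Each $u_i$ is the truncation of some $\tilde u_i\in K_{q_0}$, so $u_i=\tilde u_i-z^jA^j\tilde u_i$. For large $\tau$, this implies $\|\tilde u_i\|\le2$. The products $\tilde u_iv_i$ lie in $K_{q_0^2}$. Hence
$$F=\sum_iB_{q_0}(S)^2\big[z^j(A^j\tilde u_i)\,v_i\big].$$
Each Blaschke factor has $\ell^1$ norm at most $3$, so $\|B_{q_0}\|_1\le3^d$. The Cauchy–Schwarz and Young inequalities now give
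$$\|F\|_\infty\le Ce^{-c\tau},\qquad\|F\|\le Ce^{-c\tau}h^{-1/2}.$$

Apply (4.1) to $F_\mu$. We obtain $\mathcal H^*(R+W)=\varphi$ and
$$\limsup_{\mu\to0}\|W\|\le Ce^{-c\tau}(1+\tau^{-1/2}),$$
which is less than one for large $\tau$. By (2.3), $y=y_\mu$ for small $\mu$. $\square$

## 5. System identification.

We return to (1.1), with white input and white output noise as in the simulations of [5, section 4.1.1]. Fix $j$, the sampled response $g$, and $\sigma>0$. Let $u_t,\epsilon_t$ for $t\in\mathbb Z$ be independent standard Gaussian variables, and let
$$\tilde y_t=\sum_{i\ge0}g_iu_{t-1-i}+\sigma\epsilon_t,\qquad0\le t\le N.$$
Write $X_{N,\mu}=H(y)U^\perp$, where $y$ solves (1.1). For comparison, $\|H(\tilde y)U^\perp\|$ has order $\sqrt N$.

**Theorem 5.1.** *Suppose that every nonzero solution of (2.1), for every $\mu>0$, has rank at least $n_*$. Then, almost surely, for each $\eta>0$ there is $N_0$ such that, for all $N\ge N_0$ and all $\mu>0$,*
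$$\operatorname{rank}X_{N,\mu}\ge n_*\qquad\text{or}\qquad\|X_{N,\mu}\|\le\eta\sqrt N.$$
*In particular, for fixed $j$ and sufficiently small $h$, this holds with $n_*=j$ for a regular plant and with $n_*=\nu(j)$ for a first-order plant.*

*Proof. Step 1: the limit problem.* For $x=(\alpha,\beta)\in\ell^2(\mathbb Z)^2$, define the shift $(Zx)_i=x_{i+1}$. Let $Q$ set $\alpha_{1-j},\dots,\alpha_0$ to zero. Let $\mathcal Lx$ be the matrix with rows $QZ^sx$, $0\le s<j$. It has three blocks of columns:

- the block $\mathcal H(\alpha^+)$, where $\alpha^+=(\alpha_1,\alpha_2,\dots)$;
- a block that is linear in $\alpha^-=(\alpha_i)_{i<0}$;
- a block whose rows are $j$ consecutive shifts of $\beta$.

Let $\tilde x$ have $\alpha^+=g$, all other $\alpha_i$ zero, and $\beta=\sigma e_0$. For $\lambda\ge0$, let $x^\lambda$ be the unique minimizer of
$$F_\lambda(x)=\tfrac12\|x-\tilde x\|^2+\lambda\|\mathcal Lx\|_*.$$
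Changing the sign of $\alpha^-$ preserves $F_\lambda$, so $\alpha^-=0$ at $x^\lambda$. If $\beta\ne0$, its shifts are linearly independent, as the Fourier transform shows, and $\mathcal Lx^\lambda$ has rank $j$. If $\beta=0$, then $\lambda>0$ and $\alpha^+$ solves (2.1) with parameter $\lambda$. In all cases,
$$\mathcal Lx^\lambda=0\qquad\text{or}\qquad\operatorname{rank}\mathcal Lx^\lambda\ge n_*. \tag{5.1}$$

*Step 2: comparison with finite records.* Let $\mathcal D$ be the dense subspace spanned by the shifts of $(e_0,0)$, $(0,e_0)$, and $\tilde x$. For $x\in\mathcal D$, put
$$(Jx)_t=N^{-1/2}\sum_i(\alpha_iu_{t-i}+\beta_i\epsilon_{t-i}).$$
By the ergodic theorem, almost surely $\langle Jx,Jx'\rangle\to\langle x,x'\rangle$ for all $x,x'\in\mathcal D$. The inner product on the left is over $0\le t\le N$, and removing boundedly many terms at either end does not change the limit. We work on this event.

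Let $\Pi=U^\perp(U^\perp)^T$, and apply $J$ to matrices row by row. The rows of $H(Jx)-J\mathcal Lx$ lie in the row space of $H(u)$. The rows of $J\mathcal Lx$ are asymptotically orthogonal to that space, because $N^{-1}H(u)H(u)^T\to I$. Hence
$$\|H(Jx)\Pi-J\mathcal Lx\|_F\to0.$$
So the singular values of $H(Jx)\Pi$ tend to those of $\mathcal Lx$. In the same way, if $\Gamma$ has rows in $Q\mathcal D$ and $\|\Gamma\|<1$, then eventually $\|(J\Gamma)\Pi\|<1$, and
$$\|H^*((J\Gamma)\Pi)-J\mathcal L^*\Gamma\|\to0.$$

*Step 3: convergence of solutions.* Suppose that the conclusion fails along a sequence $N\to\infty$, with $\lambda_N=\mu/\sqrt N\to\lambda\in[0,\infty]$. Let $\bar y$ be the solution of (1.1) divided by $\sqrt N$. It minimizes
$$f_N(y)=\tfrac12\|y-J\tilde x\|^2+\lambda_N\|H(y)\Pi\|_*.$$
If $\lambda=\infty$, then $f_N(\bar y)\le f_N(0)$ gives $\|H(\bar y)\Pi\|\to0$, a contradiction.

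Now let $\lambda<\infty$. By Step 2, $f_N(Jx)\to F_\lambda(x)$ for $x\in\mathcal D$. Bounding the nuclear norm below by the inner product with $(J\Gamma)\Pi$ and minimizing over $y$ gives
$$\liminf f_N(\bar y)\ge\lambda\langle\mathcal L^*\Gamma,\tilde x\rangle-\tfrac12\lambda^2\|\mathcal L^*\Gamma\|^2.$$
By density and duality, the supremum of the right side over the admissible $\Gamma$ is $F_\lambda(x^\lambda)$. Strong convexity then yields
$$\limsup\tfrac12\|\bar y-Jx\|^2\le F_\lambda(x)-F_\lambda(x^\lambda).$$
Letting $x\to x^\lambda$ within $\mathcal D$, we find that the singular values of $H(\bar y)\Pi$ tend to those of $\mathcal Lx^\lambda$. This limit has norm at least $\eta$ and rank less than $n_*$, contradicting (5.1). $\square$

## 6. Concluding remarks.

For rank minimization, the window only has to exceed the order. For the nuclear norm relaxation (2.1), with $j\ge3$ and a regular or first-order plant, it must also cover a fixed fraction of the plant's time scale. With shorter windows, tuning $\mu$ cannot recover the order. Theorem 5.1 shows that longer records with white input do not help either.

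Our results concern exact rank. They give no lower bound on the size of the extra singular values, and a numerical threshold such as the one in [5] may remove them. In that case the threshold selects the order, not the convex program.

Several questions remain. The constants in section 3 come from arguments by contradiction and are not explicit. We have not treated short windows for the plants excluded by (2.2). For first-order plants with $\gamma_{\nu(j)}=1$, such as $j=4$, we have only the lower bound. It would also be useful to know whether weighted formulations such as [8] avoid the inflation.

## Appendix A. Proof of Lemma 3.2.

Suppose that $q$ is not slow. After passing to a subsequence, we can factor $q=q_1q_2$ into real stable polynomials of constant degrees $n_1\ge0$ and $n_2\ge1$. Here $q_1$ is slow, and every root of $q_2$ satisfies $j|1-b|\ge c_0>0$.

Write $y=y^{(1)}+y^{(2)}$ with $y^{(i)}\in K_{q_i}$. By minimality of $q$, the matrix $Y=\mathcal H(y^{(2)})$ is nonzero.

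The sequences $y^{(1)}+ty^{(2)}$ have rank at most $n$, so $t=1$ minimizes $f$ among them. Thus $\langle\varphi,y^{(2)}\rangle$ is a subgradient at $t=1$ of $t\mapsto\|\mathcal H(y^{(1)})+tY\|_*$. By convexity and (2.4),
$$\langle\varphi,y^{(2)}\rangle\ge\|\mathcal H(y)\|_*-\|\mathcal H(y^{(1)})\|_*\ge\|P_{U_{q_1}}^\perp Y\|_*-2\|YP_{K_{q_1}}\|_*. \tag{A.1}$$
We show that the left side is at most $o(\|Y\|_*)$, while the right side is at least $c\|Y\|_*$ for some $c>0$.

*Step 1: a filter.* Let $m=\max\{1,\lfloor j/(2n)\rfloor\}$, so that $m\ge j/(4n)$. For each root $b$ of $q_2$, there is an integer $1\le l(b)\le m$ with
$$|1-b^{l(b)}|\ge\min\{1/2,\ c_0/(8n)\}.$$
Indeed, if $|1-b^l|<1/2$ for all $l\le m$, then
$$|1-b^m|=|1-b|\,\Big|\sum_{l<m}b^l\Big|\ge m|1-b|/2.$$
Choose the same $l(b)$ for conjugate roots, and define, with multiplicities,
$$\psi(z)=\prod_b\frac{z^{l(b)}-b^{l(b)}}{1-b^{l(b)}}.$$
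This is a real multiple of $q_2$, with $\psi(1)=1$ and $\|\psi\|_1=O(1)$. Its degree is at most $j/2$ if $j\ge2n$, and it equals $n_2$ otherwise. So $j'=j-\deg\psi$ satisfies $j'\ge\max\{n_1,j/(2n)\}$.

*Step 2: the row spaces.* Let $K'=K_{q_1q_0}$, $\kappa'=\kappa_{q_1q_0}$, and $A=S|_{K'}$. Lemma 3.1(a) gives $\kappa'=o(j^{-1/2})$ and $\psi(A^{-1})=I+o(1)$.

Let $v\in K'$ and $w\in K_{q_2}$, and write $v=\psi(A^{-1})v'$. For each $l$,
$$\langle A^{-l}v',w\rangle=\langle v',S^lw\rangle+\sum_{t<l}(A^{-l}v')_t\,w_t.$$
Multiply by $\psi_l$, sum over $l$, and use $\psi(S)w=0$. This gives
$$|\langle v,w\rangle|=O\Big(\kappa'\|v\|\sum_{t<j}|w_t|\Big).$$
The last sum is at most $\sqrt j\|w\|$. It is also at most $2\|\mathcal H(w)\|_*$, since its terms appear on the diagonal and first superdiagonal of $\mathcal H(w)$. Hence
$$|\langle v,w\rangle|=o(\|v\|\|w\|),\qquad|\langle v,w\rangle|=o\big(j^{-1/2}\|v\|\|\mathcal H(w)\|_*\big). \tag{A.2}$$

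The rows of $Y$ lie in $K_{q_2}$, so the first estimate gives $\|YP_{K_{q_1}}\|_*=o(\|Y\|_*)$.

Next, write $\varphi=v-y^{(2)}/\mu$ with $v=(g-y^{(1)})/\mu\in K'$. The first estimate in (A.2), together with (2.5), gives $\|v\|=O(\sqrt j)$. The second then gives
$$\langle\varphi,y^{(2)}\rangle\le\langle v,y^{(2)}\rangle=o(\|Y\|_*).$$

*Step 3: the column spaces.* We show that $\|P_{U_{q_1}}^\perp Y\|_*\ge c\|Y\|_*$. This is trivial if $n_1=0$. Otherwise it suffices to bound the angle between $U_{q_1}$ and $U_{q_2}$ away from zero. By Lemma 3.1(c), we may replace $U_{q_1}$ by the vectors $x_t=X(t/j)$, where $X$ is a polynomial of degree less than $n_1$.

Define $T:\mathbb R^j\to\mathbb R^{j'}$ by $(Tx)_t=\sum_l\psi_lx_{t+l}$. Then $\|T\|=O(1)$ and $TU_{q_2}=0$. For $x$ as above,
$$(Tx)_t=\tilde X(t/j),\qquad\tilde X=\sum_l\psi_lX(\cdot+l/j).$$
In the monomial basis, the map $X\mapsto\tilde X$ is triangular with unit diagonal and bounded entries. Its inverse is therefore bounded.

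Since $j'\ge\max\{n_1,j/(2n)\}$, the uniform conditioning noted in section 2 applies on the grid of $j'$ points, and gives $\|Tx\|\ge c\|x\|$. Thus $\|x-w\|\ge c\|x\|/\|T\|$ for all $w\in U_{q_2}$, which is the required angle bound.

Steps 2 and 3 contradict (A.1). Hence $q$ is slow.

*Step 4: the direction of the solution.* For a unit vector $x$,
$$\min_{t\ge0}f(tx)=\tfrac12-\tfrac12\big(\langle g,x\rangle-\mu\|\mathcal H(x)\|_*\big)_+^2.$$
So $\hat y=y/\|y\|$ maximizes $\langle g,x\rangle-\mu\|\mathcal H(x)\|_*$ over the unit vectors of $C_M$, and the maximum is positive. In particular, $\mu<1/\|\mathcal H(\hat y)\|_*$. Comparing with $x=g$ and using Lemma 3.1(b), we get
$$0\le1-\langle g,\hat y\rangle\le\mu\big(\|\mathcal H(g)\|_*-\|\mathcal H(\hat y)\|_*\big)\le\frac{\|\mathcal H(g)\|_*}{\|\mathcal H(\hat y)\|_*}-1=o(1).$$
Thus $\hat y=g+o(1)$.

Finally, every subgradient satisfies $\langle\Lambda,\mathcal H(\hat y)\rangle=\|\mathcal H(\hat y)\|_*$. Lemma 3.1(b) turns this into $p_0^T\Lambda\hat y\to1$. Since $\|\Lambda\|\le1$, it follows that $\Lambda^Tp_0=\hat y+o(1)=g+o(1)$. $\square$
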